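\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\ta}{\theta}
\newcommand{\ep}{\epsilon}
\newcommand{\Ro}{R^{\circ}}
\newcommand{\Rlr}{R_{\text{LR}}}
\newcommand{\pval}{$p$\,-value}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Higher-Order Inference for the Global Signal Significance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing for a signal on a known background when the signal depends on parameters, such as its location, that are absent under the null hypothesis. With these parameters held fixed, Volobouev and Trindade derived third-order Edgeworth expansions for the $p$\,-values of six likelihood-based statistics, and a fourth-order expansion for the likelihood ratio (LR). We prove that, for each of the six, the \emph{global} \pval{} has an expansion to every order in $n^{-1/2}$. This is an expansion of the \pval{} itself, not of its Euler characteristic approximation. It holds under a linear independence condition that is met by a Gaussian signal of unknown location. For LR we also obtain relative errors smaller than any given power of $n$, uniformly up to significances of order $\sqrt n$. The leading terms are given in closed form by Fisher information volumes. Finally, we show that the finite sample adjustment for the look elsewhere effect proposed by those authors is asymptotically conservative for narrow Gaussian signals, but not for all signals.
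\end{abstract}

\section{Introduction}

The mass of a new resonance is seldom known in advance. The analyst therefore fits a signal template at each point of a search region, computes a local significance there, and reports the largest one. The evidence is measured by the global \pval{}, the probability that background alone produces a larger maximum. Its excess over the local \pval{} is the \emph{look elsewhere effect} (LEE); see~\cite{grosso} for a recent review.

We work with $n$ independent observations from the mixture density
\begin{equation}\label{eq:model}
p(x|\alpha,\ta)=\alpha s_\ta(x)+(1-\alpha)b(x),\qquad \ta\in\Theta\subset\R^d,
\end{equation}
where the background $b$ and the signal family $s_\ta$ are known. The aim is to test $\alpha=0$ against $\alpha>0$. Volobouev and Trindade~\cite{VT} studied this problem for fixed $\ta$, which is the case $d=0$. They computed Edgeworth expansions with remainder $O(n^{-3/2})$ for six statistics, and with remainder $O(n^{-2})$ for the signed LR. The validity of such expansions goes back to~\cite{BG}. For $d\ge1$ they proposed, without proof, an adjustment of the global significance based on the local corrections.

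Two approximations separate the customary global \pval{} from the true one. First, the field of local significances is replaced by its Gaussian limit~\cite{LS,ekvall}. Second, the tail of the Gaussian maximum is replaced by the expected Euler characteristic of an excursion set, or by the equivalent upcrossing or tube formula~\cite{davies,GV,VG,PL}. The second step is exponentially accurate at high thresholds~\cite{TTA}, but its error does not decrease with $n$.

The finite sample results closest to ours either correct the Euler characteristic or are asymptotic in the threshold. Tilted formulas for fields that are linear in the data appear in~\cite{RS,CWTG}, and Edgeworth corrections to the expected Euler characteristic in~\cite{KM}. A two-term tail approximation for the maximum of a score field, at thresholds $o(n^{1/4})$, is given in~\cite{NSY}. At a fixed threshold, the general Gaussian approximations for suprema in~\cite{CCK} have rates slower than $n^{-1/2}$, while the function space expansions of~\cite{gotze} require a smooth functional. We know of no earlier proof that the global \pval{} in model~\eqref{eq:model} has an Edgeworth expansion, even with a single correction term.

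This paper supplies the expansion to all orders. Section~\ref{sec:setup} defines the statistics and lists our conditions. Section~\ref{sec:results} states the two theorems and recovers the LR corrections of~\cite{VT} as a special case. Section~\ref{sec:example} treats the Gaussian signal, and section~\ref{sec:typeI} examines the proposed LEE adjustment. Limitations are collected in section~\ref{sec:discuss}, and the proofs are in the appendices.

\section{Test Statistics and Regularity Conditions}\label{sec:setup}

The sample space $\cX$ is an open connected subset of a Euclidean space. The search region $\Theta$ is a compact $d$-dimensional box, or a point if $d=0$. The symbols $P$ and $\E$ refer to the background. We write $\phi$ for the standard normal density and $\bPhi$ for its survival function. Assuming $s_\ta\ne b$, define
\[
u_\ta=\frac{s_\ta/b-1}{\{\E(s_\ta/b-1)^2\}^{1/2}},\qquad
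\ell(a,\ta)=\sum_{i=1}^n\log\{1+au_\ta(x_i)\}.
\]
Thus $a$ is a rescaled signal fraction, and $\ell$ is the log-likelihood relative to the background. The parameters $\gamma$, $\rho$ and $\xi$ of~\cite{VT} are $\E u_\ta^3$, $\E u_\ta^4$ and $\E u_\ta^5$.

As in~\cite{VT}, the maximizer $\hat a=\hat a(\ta)$ of $\ell$ is not constrained in sign. Let $\hat a-\sigma^-$ and $\hat a+\sigma^+$ be the points where $\ell$ is $1/2$ below its maximum. Table~\ref{tab:stats} lists the six signed statistics of~\cite{VT}, none of which is changed by the rescaling. Where $\hat a$ does not exist, an event of exponentially small probability, they may be given any value. For any one of them, the global \pval{} at threshold $r$ is $P(M_n>r)$, where
\[
M_n=\sup_{\ta\in\Theta}R(\ta).
\]
All six fields converge to the centered Gaussian field $Z(\ta)$ with covariance $\E[u_\ta u_{\ta'}]$.

\begin{table}[tbh]
\caption{Signed local statistics. Primes denote derivatives in $a$ at fixed $\ta$.}\label{tab:stats}
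\centering
\begin{tabular}{llc}
\toprule
Method & Statistic & Value\\
\midrule
Likelihood Ratio & $\Rlr$ & $\sgn(\hat a)\sqrt{2\ell(\hat a)}$\\
Wald (Expected) & $R_{\text W}$ & $\sqrt n\,\hat a$\\
Wald (Observed) & $R_{\text{W2}}$ & $\hat a\sqrt{-\ell''(\hat a)}$\\
Score & $R_{\text S}$ & $\ell'(0)/\sqrt n$\\
Wald-type 3 & $R_{\text{W3}}$ & $2\hat a/(\sigma^++\sigma^-)$\\
Wald-type 4 & $R_{\text{W4}}$ & $\hat a/\sigma^-$\\
\bottomrule
\end{tabular}
\end{table}

We use the following conditions, in which $\partial_j=\partial/\partial\ta_j$ and $\nu$ is a multi-index, possibly zero.
\begin{description}
\item[(C1)] The density $b$ is positive and $C^\infty$ on $\cX$. The ratio $s_\ta(x)/b(x)$ is $C^\infty$ in $(x,\ta)$, and each $\partial^\nu(s_\ta/b)$ is bounded on $\cX\times\Theta$.
\item[(C2)] The functions $\partial^\nu u_\ta$, as $\ta$ ranges over $\Theta$ and $\nu$ over all multi-indices, are linearly independent: no nontrivial finite combination of them vanishes on $\cX$.
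\item[(C3)] The map $\ta\mapsto u_\ta$ is injective, and for each $\ta$ the functions $1,u_\ta,\partial_1u_\ta,\dots,\partial_du_\ta,u_\ta^2$ are linearly independent.
\end{description}
By the Leibniz rule, both independence requirements can be checked with $s_\ta/b-1$ in place of $u_\ta$. When $d=0$, (C2) and (C3) follow from (C1). Condition (C2) says that any finite set of values and derivatives of $Z$ has a nondegenerate distribution. Aza\"is and Wschebor~\cite{AW} used a condition of this type to prove smoothness of the law of a Gaussian maximum.

\section{Approximated Global $\bm p$\,-Values}\label{sec:results}

\subsection{Edgeworth expansions of every order}

\begin{theorem}\label{thm:edge}
Assume (C1) and (C2), and let $R$ be any statistic in Table~\ref{tab:stats}. There are bounded continuous functions $\Psi_0,\Psi_1,\dots$, with $\Psi_0(r)=P(\sup_\ta Z(\ta)>r)$, such that for every $k\ge1$,
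\begin{equation}\label{eq:edge}
\sup_{r\in\R}\bigg|P(M_n>r)-\sum_{j=0}^{k-1}n^{-j/2}\Psi_j(r)\bigg|=O(n^{-k/2}).
\end{equation}
\end{theorem}

The expansions of~\cite{VT} correspond to $d=0$, with $k=3$ or $k=4$. For $d\ge1$ the obstacle is that a maximum is not a smooth function of the field. It has kinks at ties between peaks, and worse singularities at flat peaks.

The proof in Appendix~\ref{app:edge} does not classify these singularities. It shows that, outside an event of very small probability, the question whether $M_n>r$ is decided on boundedly many tiny balls. On those balls, any small smooth perturbation of the field can be reproduced almost exactly by displacing the observations. The \pval{} therefore responds smoothly to such perturbations, and can be recovered by extrapolation from versions of the problem with added Gaussian noise. The $\Psi_j$ arise as limits of Gaussian integrals.

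\subsection{Relative errors for the likelihood ratio}

The absolute error in \eqref{eq:edge} says nothing about $p$\,-values smaller than every power of $n$. For LR we can go much further into the tail. The Kullback--Leibler divergence of $(1+au_\ta)b$ from $b$ is
\[
\cK(a,\ta)=\E[(1+au_\ta)\log(1+au_\ta)].
\]
For small $z$, let $a=a(z,\ta)$ be the smooth solution of $\sgn(a)\sqrt{2\cK(a,\ta)}=z$. Let $F$ be a face of $\Theta$ (possibly $\Theta$ itself) of dimension $d_F$, and let $U_F$ be the vector made of $u_\ta$ and its $d_F$ partial derivatives along $F$. Define
\begin{equation}\label{eq:AF}
\cI_F(a,\ta)=\E\bigg[\frac{U_FU_F^{\top}}{1+au_\ta}\bigg],\qquad
A_F(z)=(2\pi)^{-d_F/2}\int_F a^{d_F}\sqrt{\det\cI_F(a,\ta)}\;\frac{\partial a}{\partial z}\,d\ta,
\end{equation}
where the integral over a point means evaluation. For $z>0$, $(2\pi)^{d/2}A_\Theta(z)$ is the derivative in $z$ of the Fisher information volume of the set $\{a>0,\ \cK\le z^2/2\}$. For a smooth function $H$ we write $H^\flat(z)=\{H(z)-H(0)\}/z$.

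\begin{theorem}\label{thm:lr}
Assume (C1) and (C3), and let $R=\Rlr$. There are $c>0$ and functions $G_j\in C^\infty[0,c]$, starting with
\[
G_0=A_\Theta^\flat,\qquad G_1=\frac12\sum_{F:\,d_F=d-1}A_F^\flat,
\]
such that for every $k\ge1$, uniformly in $1\le r\le c\sqrt n$,
\begin{equation}\label{eq:lr}
P(M_n>r)=\bPhi(r)+\phi(r)\bigg[\sum_{j=0}^{d+k-2}n^{(d-1-j)/2}\,G_j\Big(\frac r{\sqrt n}\Big)+\mathcal R_{n,k}(r)+O(n^{-k/2})\bigg].
\end{equation}
The term $\mathcal R_{n,k}$ can be chosen in either of two ways.
\begin{itemize}
\item[(a)] It can be chosen to be $O(e^{-cr^2})$, and in addition zero if $d=0$ and nonpositive if $d=1$.
\item[(b)] If (C2) also holds, it can be chosen as $\sum_{j<k}n^{-j/2}D_j(r)$. Here the $D_j$ are continuous functions that depend on neither $n$ nor $k$, and each is $O(e^{-cr^2})$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lr}. For small $c$, the case $d=0$ shows that $P(M_n>r)$ is at least of order $\phi(r)/r$. Since $k$ is arbitrary, part (b) gives a relative error below any prescribed power of $n$ over the whole range. The $G_j$ describe the Euler characteristic approximation, and the $D_j$ describe what it misses.

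Expanding the $G_j$ at zero shows that $n^{-j/2}$ multiplies a polynomial in $r$ of degree at most $d+j-1$. The absence of high-degree polynomials for LR, noted in~\cite{VT} and traced there to Mykland's cumulant theorem~\cite{mykland}, thus persists under the LEE.

\subsection{Explicit forms}

Write $z=r/\sqrt n$. For $d=0$ we have $G_1=0$, and \eqref{eq:lr} gives
\begin{equation}\label{eq:d0}
P(\Rlr>r)=\bPhi(r)+\phi(r)\big[n^{-1/2}G_0(z)+O(n^{-3/2})\big],\qquad 1\le r\le c\sqrt n .
\end{equation}
Here $\cI=1-\gamma a+\rho a^2-\xi a^3+\cdots$ and $2\cK/a^2=1-\gamma a/3+\rho a^2/6-\xi a^3/10+\cdots$. By Lagrange inversion, the coefficient of $z^j$ in $A_\Theta$ is that of $a^j$ in $\sqrt{\cI}\,(2\cK/a^2)^{-(j+1)/2}$. Hence
\[
G_0(z)=-\frac\gamma6+\frac{3\rho-2\gamma^2}{12}\,z+\Big(\frac{5\gamma\rho}{12}-\frac{71\gamma^3}{432}-\frac{3\xi}{10}\Big)z^2+O(z^3).
\]
The first two coefficients are the third-order corrections of~\cite{VT}. The last is the coefficient of $r^2$ in their fourth-order term.

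For $d=1$ and $\Theta=[\ta_-,\ta_+]$, put $\cL(z)=\sqrt{2\pi}A_\Theta(z)/z$. Taking $k=2$ gives
\begin{equation}\label{eq:d1}
P(M_n>r)=\bPhi(r)+\frac{\cL(z)}{2\pi}e^{-r^2/2}
+\phi(r)\bigg[\frac{A_{\ta_-}(z)+A_{\ta_+}(z)-2}{2r}+\mathcal R_{n,2}(r)+O(n^{-1})\bigg].
\end{equation}
By part (a), dropping $\mathcal R_{n,2}$ leaves an upper bound. Let $\lambda=\E[(\partial_1u_\ta)^2]$ and $\kappa=\E[u_\ta(\partial_1u_\ta)^2]$. Since $\E[u_\ta\partial_1u_\ta]=0$, we have $\det\cI_\Theta=\lambda\{1-(\gamma+\kappa/\lambda)a+O(a^2)\}$. Also $a=z+\gamma z^2/6+O(z^3)$. The terms in $\gamma$ cancel in \eqref{eq:AF}, and
\begin{equation}\label{eq:Gamma}
\cL(z)=\cL(0)\{1-\Gamma z+O(z^2)\},\qquad \cL(0)=\int_\Theta\sqrt\lambda\,d\ta,\qquad
\Gamma=\frac1{\cL(0)}\int_\Theta\frac{\kappa}{2\lambda}\sqrt\lambda\,d\ta .
\end{equation}
The formula of Davies~\cite{davies} used in the Gross--Vitells method is $p_{\text{GV}}(r)=\bPhi(r)+\cL(0)e^{-r^2/2}/(2\pi)$. The main finite sample effect is therefore to replace $\cL(0)$ by $\cL(r/\sqrt n)$.

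\section{An Illustrative Example}\label{sec:example}

Take the model of~\cite{VT}, with $b=1$ on $(0,1)$ and $s_\ta(x)\propto e^{-(x-\ta)^2/(2\sigma^2)}$. We fix $\sigma$ and let the location $\ta$ range over an interval. Condition (C1) is clear. The $\nu$-th derivative of $s_\ta$ is $s_\ta$ times a polynomial in $x$ of exact degree $\nu$. A linear relation as in (C2) therefore reads
\[
e^{-x^2/(2\sigma^2)}\sum_iq_i(x)e^{\ta_ix/\sigma^2}=\text{const},
\]
with distinct $\ta_i$ and polynomials $q_i$. By analyticity it holds on all of $\R$. Letting $x\to\infty$ shows that the constant is zero, and then every $q_i$ vanishes. So (C2) holds. Comparing decay rates in the same way shows that $1,s_\ta,xs_\ta,x^2s_\ta,s_\ta^2$ are independent, which gives (C3). Both theorems thus apply in full.

If the width is also free, (C1) and (C3) still hold. However, the heat equation makes the derivatives in location and width dependent, so (C2) fails and only Theorem~\ref{thm:lr}(a) is available.

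For fixed width, and neglecting the truncation of the signal, Gaussian integrals give
\[
\Gamma=\frac{(2/3)^{3/2}h-1}{2(h/\sqrt2-1)^{1/2}},\qquad h=\frac1{\sigma\sqrt{2\pi}} .
\]
At $\sigma=0.1$ and $\ta$ near $0.5$ this is $\Gamma\approx0.43$, whereas $\gamma/6\approx0.18$. If $\Theta\subset(0,1)$ and $\sigma\to0$, the truncation is asymptotically negligible and $\Gamma/\gamma\to1/3$. The global correction is then twice the local one.

\section{Type I Errors Under the Look Elsewhere Effect}\label{sec:typeI}

Let $d=1$ and $R=\Rlr$. The procedure of~\cite{VT} converts $p_{\text{GV}}(r)$ into a global significance $r_g=\bPhi^{-1}(p_{\text{GV}}(r))$. It then subtracts the largest local normal approximation error found in the search.

Suppose that $r/\sqrt{\log n}\to\infty$ and that all observed local significances are $o(\sqrt n)$. The local errors are then $-\gamma(\ta)/(6\sqrt n)+o(n^{-1/2})$, and $r_g\sim r$. With $\gamma_{\min}=\min_\ta\gamma(\ta)$, the adjusted \pval{} is
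\[
p_{\text{adj}}=p_{\text{GV}}(r)\{1-\gamma_{\min}z/6+o(z)\}.
\]
On the other hand, \eqref{eq:d1} and \eqref{eq:Gamma} give $P(M_n>r)=p_{\text{GV}}(r)\{1-\Gamma z+o(z)\}$. Under (C1) and (C3), therefore,
\begin{equation}\label{eq:ratio}
\frac{P(M_n>r)}{p_{\text{adj}}}=1+\Big(\frac{\gamma_{\min}}6-\Gamma+o(1)\Big)\frac r{\sqrt n}.
\end{equation}
In this regime the adjustment is conservative if $\Gamma>\gamma_{\min}/6$, as it is for narrow Gaussian signals. It overstates the significance if $\Gamma<\gamma_{\min}/6$.

The second case does occur. Take a uniform background on $(0,2\pi)$, $\Theta=[0,\pi]$, and the flat-topped angular signal
\[
s_\ta(x)=\frac{1+f(x-\ta)/2}{2\pi},\qquad f(x)=\cos x-\tfrac14\cos2x .
\]
Conditions (C1) and (C3) hold, since $f$ is even, $f'$ is odd, and only $f^2$ contains the frequency~4. We find $\E f^2=17/32$, $\E f'^2=5/8$ and $\E f^3=\E[ff'^2]=-3/16$. Thus $\gamma$ is a negative constant and $\Gamma=17\gamma/40<\gamma/6$.

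\section{Discussion}\label{sec:discuss}

Edgeworth expansions survive maximization over the search region, to all orders and for all six statistics. For LR, the leading corrections need only the integrals in \eqref{eq:AF}. They depend on how the signal changes with $\ta$, through moments such as $\kappa$, which the local expansions do not involve.

The results have several limits. The background is known and $s_\ta/b$ is bounded. The constants in the remainders are not explicit, so the theorems do not certify an error at a particular $n$. We have no closed form for the $\Psi_j$ or $D_j$ when $d\ge1$, and the range $r\le c\sqrt n$ is treated only for LR. Finally, we do not know whether Theorem~\ref{thm:edge} holds for a Gaussian signal whose location and width are both free.

\appendix

\section{Derivation of the Edgeworth Expansions}\label{app:edge}

Averaging over transformations of the sample is a form of the superstructure method~\cite{DLS}. High-order smoothing is used in a similar spirit in~\cite{BCP}, and interpolation is used to handle nearly coincident points in~\cite{GS}.

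In both appendices $n$ is large, and $C,c_0$ are positive constants, independent of $n$ and $r$, that may change from line to line. Newly introduced symbols are local to each appendix. We use the following consequence of \cite[Theorem~2.14.9]{vdVW}. Let $f_t(x)$, with $t$ in a compact box, be bounded and Lipschitz in $t$, uniformly in $x$. Then, for any sampling distribution and any $v>0$,
\begin{equation}\label{eq:conc}
P\Big(\sup_t\Big|\sum_{i=1}^n\{f_t(x_i)-\E f_t\}\Big|>v\sqrt n\Big)\le Ce^{-c_0v^2},
\end{equation}
with constants depending only on the box and the two bounds.

Call an event \emph{typical} if the probability of its complement is $O(n^{-\infty})$, that is, smaller than every power of $n$. It is typical for any fixed finite collection of the suprema in \eqref{eq:conc} to stay below $\sqrt n\log n$. Put $\tau=n^{-1/2}$, and let $\|\cdot\|_s$ be the norm of $C^s(\Theta)$.

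\subsection{Reduction to sample moments}

Fix $J\ge3$. For $j\le J$ let $m_j=n^{-1}\sum_iu_\ta(x_i)^j$, $\mu_j=\E u_\ta^j$ and $Z_j=\sqrt n(m_j-\mu_j)$, and collect these in vectors $\bm m,\bm\mu,\bm Z$. With $\iota(a)=-\ell''(a)/n$ and $\sigma^\pm=\tau\varsigma_\pm$, Taylor's formula gives
\[
m_1=\hat a\int_0^1\iota(v\hat a)\,dv,\quad
2\ell(\hat a)=n\hat a^2\int_0^12v\,\iota(v\hat a)\,dv,\quad
\varsigma_\pm^2\int_0^12(1-v)\,\iota(\hat a\pm v\tau\varsigma_\pm)\,dv=1 .
\]
Replace $\iota$ by its Taylor polynomial $\sum_{j=2}^J(-1)^j(j-1)m_ja^{j-2}$. By the implicit function theorem, $\hat a$ and $\varsigma_\pm$ become smooth functions of $(\bm m,\tau)$ near $\bm\mu(\Theta)\times\{0\}$, where they equal $0$ and $1$. Each statistic in Table~\ref{tab:stats} then takes the form
\begin{equation}\label{eq:Ro}
\Ro=Z_1\,\beta(\bm\mu+\tau\bm Z,\tau),\qquad \beta(\bm\mu(\ta),0)=1,
\end{equation}
with $\beta$ smooth. Using a cutoff we take $\beta\in C_c^\infty(\R^{J+1})$, so that $\Ro$ is defined for every sample.

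Typically, the solutions of both the exact and the truncated equations lie in $|a|\le3\tau\log n$. On this interval the two versions of $\iota$ are $1+o(1)$, have bounded derivatives, and differ by $O((\tau\log n)^{J-1})$. Hence, typically,
\begin{equation}\label{eq:trunc}
\sup_\ta|R-\Ro|\le\tau^{J-2}\qquad\text{and}\qquad\|\Ro\|_2\le C\log n .
\end{equation}

\subsection{Displacing the sample}

Choose $N$ nodes, with repetitions allowed, in each coordinate interval of $\Theta$. Let $\Pi=\Pi_1\cdots\Pi_d$ be tensor-product Hermite interpolation at these nodes. It projects onto the space $\cP_N$ of polynomials of degree less than $N$ in each variable, which we equip with a Euclidean norm. For $d=0$, $\Pi$ is the identity on $\R$.

By the integral formula for divided differences, $\Pi f$ is continuous in the nodes and $|\Pi f|\le C\|f\|_{dN}$. If each coordinate of a point $\vartheta$ occurs at least $p$ times among the nodes, then
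\begin{equation}\label{eq:interp}
|f(\ta)-\Pi f(\ta)|\le C\|f\|_{dN}\,|\ta-\vartheta|^p .
\end{equation}
This follows from $I-\Pi=\sum_j(I-\Pi_j)\Pi_1\cdots\Pi_{j-1}$ and Newton's remainder formula. The constants do not depend on the nodes.

\begin{lemma}\label{lem:move}
Fix $N$ and $q$. There is a typical event $\Omega$ with the following property. For $0<\ep\le1/\log n$, each sample in $\Omega$ determines fields $R^t$ and weights $w(t)\ge0$, indexed by $t$ in a Euclidean unit ball, such that:
\begin{itemize}
\item[(i)] $\E H(\Ro)=\E\big[1_\Omega\int H(R^t)w(t)\,dt\big]+O(n^{-\infty})$, uniformly over measurable $H$ with $|H|\le1$;
\item[(ii)] $\|R^t-\Ro\|_{dN}\le C\ep$;
\item[(iii)] for every choice of nodes, the image of $w(t)\,dt$ under $t\mapsto\Pi(R^t-\Ro)/\ep$ has a density $g$ on $\cP_N$, supported in the ball of radius $C$, whose derivatives of orders $0,\dots,q$ are bounded by $C$.
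\end{itemize}
The constants do not depend on $\ep$, the sample or the nodes.
\end{lemma}

\begin{proof}
For a smooth vector field $\omega$ with compact support in $\cX$, put $h_\omega(\ta)=\E[\omega\cdot\nabla_xu_\ta]$. For fixed nodes, the polynomials $\Pi h_\omega$ span $\cP_N$. Otherwise a nonzero linear form $\Lambda$ would annihilate all of them. The function $x\mapsto\Lambda\Pi[u_\cdot(x)]$ would then have zero gradient. As it is centered and $\cX$ is connected, it would vanish. But $\Lambda\Pi$ is a nontrivial finite combination of derivatives at points of $\Theta$, so this contradicts (C2).

Spanning is an open condition on the nodes, which range over a compact set. We can therefore fix finitely many $\omega_l$ such that, with $h_t=\sum_lt_lh_{\omega_l}$, the linear maps $t\mapsto\Pi h_t$ are all onto and have uniformly bounded right inverses.

For small $v$, the map $T_v(x)=x+\sum_lv_l\omega_l(x)$ is a diffeomorphism of $\cX$. Put $\lambda_v=(b\circ T_v)\det(\nabla_xT_v)/b$, so that $\E[(f\circ T_v)\lambda_v]=\E f$ for bounded $f$. Take $v=\ep\tau t$. Let $R^t$ be \eqref{eq:Ro} computed from the points $T_v(x_i)$, and let
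\[
w(t)=\psi(t)\prod_i\lambda_v(x_i),
\]
where $\psi$ is a smooth probability density supported in the open unit ball. Without the factor $1_\Omega$, (i) is an exact identity. Since $\E\lambda_v=1$ and $\lambda_v=1+O(\tau)$, the product has bounded second moment. The Cauchy--Schwarz inequality gives (i) for any typical $\Omega$.

The $v$-gradient of $\log\lambda_v$ at $v=0$ is centered, and $\ep\log n\le1$. Taylor's formula in $v$ and \eqref{eq:conc} thus show that, typically, $w$ and its first $q$ derivatives are bounded. They also give
\[
Z_j^t-Z_j=\ep\Big\{\sum_lt_l\,\E[\omega_l\cdot\nabla_xu_\ta^j]+O(\tau\log n)\Big\},
\]
where $Z_j^t$ is computed from the displaced sample. By \eqref{eq:Ro},
\[
(R^t-\Ro)/\ep=h_t+O(\tau\log n).
\]
Both estimates hold together with $q+1$ derivatives in $t$ and $dN$ derivatives in $\ta$. Let $\Omega$ be a typical event on which all of this holds. Then (ii) follows.

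For (iii), append to $\Pi(R^t-\Ro)/\ep$ the orthogonal projection of $t$ on the kernel of $t\mapsto\Pi h_t$. The resulting map is within $o(1)$ in $C^{q+1}$ of a linear isomorphism with bounded norm and bounded inverse. It is therefore a diffeomorphism of the ball onto its image. Change variables and integrate out the appended coordinates.
\end{proof}

\subsection{Localizing the maximum}

Fix $\eta\in(0,1)$ and an integer $K\ge1$. From now on,
\[
n^{-\eta}\le\ep\le4n^{-\eta},\quad \delta=\sqrt\ep,\quad L=2K+1,\quad Q=(2L+2)L(d+1),\quad\varrho=\delta^{1/Q}.
\]

\begin{lemma}\label{lem:local}
For each $r$, outside an event of probability at most $C\ep^K$, either $\sup\Ro>r+\delta$, or the set $B=\{\ta:\Ro(\ta)\ge r-\delta\}$ is covered by $L$ balls of radius $\varrho$ centered in $\Theta$.
\end{lemma}

\begin{proof}
Suppose both alternatives fail and \eqref{eq:trunc} holds. Then $B$ contains $L$ points at mutual distances at least $\varrho$. For each such point $\vartheta$, let $\vartheta'$ maximize $\Ro(\ta)-32\delta\varrho^{-2}|\ta-\vartheta|^2$ over $\Theta$. Then $|\Ro(\vartheta')-r|\le\delta$ and $|\vartheta'-\vartheta|\le\varrho/4$. Moreover, the derivatives of $\Ro$ at $\vartheta'$ along the open face containing it are at most $16\delta/\varrho$ in size.

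Round each $\vartheta'$ to a fixed $\delta$-net of its face, and note that $\log n\le C/\varrho$. We obtain $L$ net points, at least $\varrho/3$ apart, at which $\Ro-r$ and its derivatives along the respective faces are $O(\delta/\varrho)$. Let $L'\le L(d+1)$ be the total number of these quantities. For given faces there are $O(\delta^{L-L'})$ possible tuples of net points.

Fix one tuple, and use each coordinate of each point twice as a node, so that $N=2L$. By \eqref{eq:interp}, the $L'$ values and derivatives of a field $f$ equal $\Lambda\Pi f$ for a linear map $\Lambda:\cP_N\to\R^{L'}$. This map has a right inverse of norm $O(\varrho^{-2L})$. To construct it, fix one point. For each other point $\vartheta$, choose a coordinate $j$ in which the two differ by at least $c_0\varrho$, and multiply the $L-1$ factors $(\ta_j-\vartheta_j)^2$. One further affine factor produces any prescribed value and gradient at the fixed point. The product lies in $\cP_N$, vanishes to second order at the other points, and has coefficients $O(\varrho^{-2L})$.

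Now apply Lemma~\ref{lem:move} at the scale $1/\log n$. The constraints confine the component of $(\log n)\Pi(R^t-\Ro)$ orthogonal to $\ker\Lambda$ to an $L'$-dimensional ball of radius $C\delta\varrho^{-2L-2}$. By (i) and (iii), they hold with probability at most $C(\delta\varrho^{-2L-2})^{L'}+O(n^{-\infty})$. Summing over tuples and faces gives $C\delta^L\varrho^{-Q}=C\ep^K$.
\end{proof}

\subsection{Smoothing}

\begin{lemma}\label{lem:diff}
Let $p=2KQ$ and $N=Lp$. Uniformly in $r$ and in nonrandom $f$ with $\|f\|_{dN}\le1$,
\[
\sum_{j=0}^K(-1)^j\binom KjP\big(\sup(\Ro+j\ep^2f)>r\big)=O(\ep^K).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:move} with $q=K$, and note that $\int w\le C$ on $\Omega$. It suffices to bound the $K$-th difference in $j$ of
\[
I_j=\int1\{\sup(R^t+j\ep^2f)>r\}\,w(t)\,dt
\]
for each sample in $\Omega$ outside the exceptional event of Lemma~\ref{lem:local}.

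The perturbation $R^t-\Ro+j\ep^2f$ has norm at most $C\ep<\delta$ in $C^{dN}(\Theta)$. If $\sup\Ro>r+\delta$, or if $B$ is empty, all the $I_j$ are equal. Otherwise the supremum in $I_j$ may be restricted to $B$. Use the coordinates of the $L$ centers as nodes, each $p$ times. Put $y_t=\Pi(R^t-\Ro)/\ep$, and define $\Upsilon(y)=\sup_B(\Ro+\ep y)$ for $y\in\cP_N$. Since $\varrho^p=\ep^K$, \eqref{eq:interp} gives
\[
\sup_B(R^t+j\ep^2f)=\Upsilon(y_t+j\ep\Pi f)+O(\ep^{K+1}).
\]
Adding a constant $v$ to $y$ adds $\ep v$ to $\Upsilon(y)$. So the set $\{|\Upsilon-r|\le C\ep^{K+1}\}$ meets any fixed ball in Lebesgue measure $O(\ep^K)$. By (iii),
\[
I_j=\int1\{\Upsilon(y)>r\}\,g(y-j\ep\Pi f)\,dy+O(\ep^K).
\]
The $K$-th difference in $j$ of $g(y-j\ep\Pi f)$ is $O(\ep^K)$ and has bounded support.
\end{proof}

Let $\HH$ be the $L^2$ Sobolev space of order $dN+2d$ on $\Theta$, with $\HH=\R$ if $d=0$. Its embedding into the space of order $dN+d$ is Hilbert--Schmidt, and the latter embeds in $C^{dN}(\Theta)$~\cite{AF}. There is thus a centered Gaussian element $W$ of $C^{dN}(\Theta)$ whose Cameron--Martin space is $\HH$. For $f\in\HH$ set
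\[
\Xi_r(f)=\sum_{j=1}^K(-1)^{j+1}\binom KjP\big(\sup(f+j\ep^3W)>r\big).
\]
By the Cameron--Martin formula, $\Xi_r$ is $C^\infty$ on $\HH$, with $l$-th derivative bounded by $C_l\ep^{-3l}$. Since $\Xi_r(f)=\Xi_0(f-r)$, it is Lipschitz in $r$ with constant $C\ep^{-3}$.

Take $W$ independent of the sample. Apply Lemma~\ref{lem:diff} with $f=\ep W$ on the event $\|W\|_{dN}\le1/\ep$, whose complement has probability $O(\ep^K)$. This gives $P(\sup\Ro>r)=\E\,\Xi_r(\Ro)+O(\ep^K)$. Using this at $r\pm\tau^{J-2}$ together with \eqref{eq:trunc}, we get
\begin{equation}\label{eq:smoothed}
P(M_n>r)=\E\,\Xi_r(\Ro)+O(\ep^K+\ep^{-3}\tau^{J-2}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:edge}}

Given $k$, take $\eta=1/(36k+36)$, $K=(k+1)/\eta$ and $J=k+5$. For large $n_0$, use $\ep=n_0^{-\eta}$ for all $n\in[n_0,4n_0]$. The error in \eqref{eq:smoothed} is then $O(\tau^{k+1})$.

Define $\Phi_r(\tau,\bm y)=\Xi_r(y_1\beta(\bm\mu+\tau\bm y,\tau))$ on $[-1,1]\times\HH^J$. The space $\HH$ is an algebra, and composition with $\beta$ is a smooth map whose derivatives grow polynomially. The derivatives of $\Phi_r$ of order at most $3k+3$ are therefore bounded by $Cn_0^{1/4}(1+\|\bm y\|)^C$, because $\ep^{-9k-9}=n_0^{1/4}$.

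We have $\bm Z=\tau\sum_iY_i$, with $Y_i$ independent, identically distributed, bounded and centered in $\HH^J$. Let $Y'$ be an independent centered Gaussian element with the same covariance. Let $\mathsf A$ and $\mathsf B$ be the commuting operators that average a function over translations by $\tau Y_1$ and $\tau Y'$. Bergstr\"om's identity~\cite{berg} is
\[
\mathsf A^n=\sum_{j=0}^k\binom nj(\mathsf A-\mathsf B)^j\mathsf B^{n-j}
+(\mathsf A-\mathsf B)^{k+1}\sum_{i=k}^{n-1}\binom ik\mathsf B^{i-k}\mathsf A^{n-1-i}.
\]
Apply it to $\Phi_r(\tau,\cdot)$ at $\bm y=0$. The left side gives $\E\,\Xi_r(\Ro)$. Because two moments agree, each factor $\mathsf A-\mathsf B$ uses three derivatives and yields a factor $\tau^3$. The normalized partial sums have bounded moments of all orders. The last term is thus $O(n_0^{1/4}n^{k+1}\tau^{3k+3})=O(n_0^{1/4}\tau^{k+1})$.

The $j$-th main term is $\binom nje_j(\tau)$, where
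\[
e_j(\tau)=\sum_{i=0}^j(-1)^{j-i}\binom ji\,\E\,\Phi_r\big(\tau,\ \tau(Y_1+\dots+Y_i)+\sqrt{1-i\tau^2}\,Y'\big).
\]
As a function of a small real $\tau$, $e_j$ has $3k+1$ derivatives of size $O(n_0^{1/4})$. It is $O(n_0^{1/4}|\tau|^{3j})$ by the argument just given. Also $\binom nj=\tau^{-2j}\prod_{i<j}(1-i\tau^2)/j!$. Expanding $e_j$ to degree $2j+k$, we obtain a polynomial $\pi_{n_0,r}$ of degree at most $k$ with
\[
|P(M_n>r)-\pi_{n_0,r}(n^{-1/2})|\le Cn_0^{-k/2-1/4},\qquad n_0\le n\le4n_0 .
\]
Its coefficients are bounded continuous functions of $r$.

Let $n_0$ run through the powers of 2. The difference $\pi_{n_0,r}-\pi_{2n_0,r}$ is $O(n_0^{-k/2-1/4})$ at every $n^{-1/2}$ with $2n_0\le n\le4n_0$. Interpolating at $k+1$ well-separated such points shows that its $j$-th coefficient is $O(n_0^{(j-k)/2-1/4})$. These bounds form a convergent geometric series for each $j\le k$. The coefficients therefore converge at the same rate, uniformly in $r$, to bounded continuous functions $\Psi_j$. Consequently
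\[
P(M_n>r)=\sum_{j\le k}n^{-j/2}\Psi_j(r)+O(n^{-k/2-1/4}),
\]
which implies \eqref{eq:edge}. By uniqueness of asymptotic expansions, $\Psi_j$ does not depend on $k$. Finally, the central limit theorem in $\HH$, with \eqref{eq:Ro} and \eqref{eq:trunc}, shows that $M_n$ converges in law to $\sup Z$. This identifies the continuous function $\Psi_0$. \qed

\section{Derivation of the Likelihood Ratio Tail Expansion}\label{app:lr}

We count critical points, following the Gaussian argument of~\cite{TTA}. Rice-type formulas for estimators appear in~\cite{skov}, and changes of measure for LR tails in~\cite{wood}.

\subsection{Counting critical points}

Fix a small $a_0>0$ with $a_0|u_\ta|\le1/4$. For $|a|\le a_0$, let $\E_{a,\ta}$ denote expectation under the density $(1+au_\ta)b$. Writing $u=u_\ta$, define $V=(v_0,\dots,v_d,v_*)$ by
\[
v_0=\frac u{1+au},\qquad v_j=\frac{\partial_ju}{1+au},\qquad
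v_*=\frac{\log(1+au)-av_0}{a^2}=u^2\int_0^1\frac{t\,dt}{(1+tau)^2}.
\]
Then $\E_{a,\ta}V=(0,\dots,0,\bar v)$, where $\bar v=\cK/a^2$ is smooth and equals $1/2$ at $a=0$. Let $\Sigma$ be the covariance of $V$, and $\varphi$ the characteristic function of $V-\E_{a,\ta}V$. The matrices $\cI_F$ are principal submatrices of $\Sigma$.

At $a=0$, (C3) shows that $e\cdot V$ is nonconstant for every unit vector $e$. One of its $x$-derivatives is then bounded away from zero on a ball in $\cX$, and this persists for nearby $(e,a,\ta)$. By compactness, if $a_0$ is small, finitely many balls serve for all $(e,a,\ta)$. In particular $e\cdot V$ is neither degenerate nor lattice. Integration by parts against a bump function on the ball bounds $|\varphi|$ away from 1 at large frequencies, and continuity does so on compact sets not containing 0. Thus, uniformly in $(a,\ta)$,
\begin{equation}\label{eq:cramer}
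\Sigma\ge c_0I,\qquad \sup_{|t|\ge\eta}|\varphi(t)|<1\quad\text{for every }\eta>0 .
\end{equation}

Let $\Omega$ be the event that, for all $\ta,\ta'$ and all $a,a'\ge0$,
\begin{equation}\label{eq:Omega}
\Big|\sum u_\ta\Big|\le\frac{na_0}4,\quad\Big|\sum u_\ta^2-n\Big|\le\frac n{10},\quad
\sum(a'u_{\ta'}-au_\ta)^2\ge c_1n\,\mathfrak d^2 .
\end{equation}
Here and below unlabeled sums run over the sample, and $\mathfrak d^2=(a'-a)^2+aa'|\ta'-\ta|^2$. For small $c_1>0$ we have $P(\Omega^c)\le Ce^{-c_2n}$ with $c_2>0$. Indeed, by (C3) and compactness,
\[
\E(a'u_{\ta'}-au_\ta)^2=(a'-a)^2+aa'\,\E(u_{\ta'}-u_\ta)^2\ge2c_1\mathfrak d^2 .
\]
By symmetry let $a'\le a$, and write $a'u_{\ta'}-au_\ta=(a'-a)u_\ta+a'(u_{\ta'}-u_\ta)$. This is a signed mixture, of total mass at most $C\mathfrak d$, of the functions $u_\vartheta$ and $\partial_ju_\vartheta$. It remains to apply \eqref{eq:conc} to $u_\ta$ and to the pairwise products of these functions.

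To make the count regular we perturb the likelihood slightly. Fix a large integer $K$. Let $\zeta=(\zeta_0,\dots,\zeta_d,\zeta_*)$ be independent of the sample, with density $\psi_n=n^{K(d+2)}\psi(n^K\cdot)$, where $\psi$ is a smooth probability density supported in the unit ball. Put $\zeta(\ta)=\zeta_0+\sum_{j=1}^d\zeta_j\ta_j$ and
\[
\tilde\ell=\ell+a\zeta(\ta)-a^2\zeta_*,\qquad
S_0=\partial_a\tilde\ell,\qquad S_j=\frac{\partial_j\tilde\ell}a,\qquad S_*=\frac{\tilde\ell-aS_0}{a^2}.
\]
Then $S=\sum V+T\zeta$, where $T\zeta=(\zeta(\ta)-2a\zeta_*,\zeta_1,\dots,\zeta_d,\zeta_*)$ and $\det T=1$.

On $\Omega$ we have $\partial_aS_0\le-n/2$ and $n/4<S_*<n$ for $|a|\le a_0$. Also $S_0$ has a unique zero $\tilde a(\ta)$, and $|\tilde a|<a_0/2$. The perturbed signed root $\tilde R=\tilde a\sqrt{2S_*(\tilde a,\ta)}$ is smooth in $(\ta,\zeta)$, and equals $\Rlr$ at $\zeta=0$. For a derivative $\partial$ in any coordinate of $\ta$ or $\zeta$, differentiating $\tilde R^2=2\tilde\ell$ gives $\partial\tilde R=(a^{-1}\partial\tilde\ell)/\sqrt{2S_*}$ at $a=\tilde a$. This extends to $\tilde a=0$ by continuity, since $\tilde a$ is strictly increasing in $\zeta_0$. Hence, on $\Omega$,
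\begin{equation}\label{eq:Rtilde}
\partial_j\tilde R=S_j/\sqrt{2S_*},\qquad|\tilde R-\Rlr|\le n^{-K}.
\end{equation}

Let $F$ be an open face, and let $S_F$ collect the $S_j$ of its free coordinates. For a fixed coordinate, put $e_j=1$ at the upper endpoint and $e_j=-1$ at the lower one. Set $z_0=a_0/\sqrt2$. Call $(a,\ta)\in(-a_0,a_0)\times F$ a \emph{candidate} if
\begin{equation}\label{eq:cand}
S_0=0,\quad S_F=0,\quad e_jS_j>0\ \text{for fixed }j,\quad n/4<S_*<n,\quad|a|\sqrt{2S_*}<z_0\sqrt n .
\end{equation}
Its \emph{height} is $a\sqrt{2S_*}$. Its \emph{sign} is that of the Jacobian determinant of $-(S_0,S_F)$ in $a$ and the free coordinates. At a zero of $(S_0,S_F)$ this determinant is
\begin{equation}\label{eq:det}
\cD=\det\begin{pmatrix}\sum v_0^2+2\zeta_*&a\sum v_0v_l\\[2pt]
\sum v_0v_j&\sum\{av_jv_l-\partial_j\partial_lu/(1+au)\}\end{pmatrix}_{j,l\text{ free}} .
\end{equation}
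Let $\chi(r)$ be the sum of the signs of all candidates with height above $r$.

Condition on the sample, on $\zeta_*$, and on the $\zeta_j$ of the fixed coordinates. The equations $S_0=0$, $S_F=0$ express the other coordinates of $\zeta$ as a smooth function of $(a,\ta)$, with absolute Jacobian $|\cD|$. The area formula therefore gives, for any bounded measurable weight $U$,
\begin{equation}\label{eq:area}
\E\sum_{\text{candidates on }F}U=\int\E\Big[U\,|\cD|\,\psi_n\Big(T^{-1}\big(s-\textstyle\sum V\big)\Big)\Big]\,ds\,da\,d\ta .
\end{equation}
Here $s$ runs over the values of $S$ allowed by \eqref{eq:cand}, and $ds$ is Lebesgue measure on the coordinates not set to zero. In the integrand, $\zeta=T^{-1}(s-\sum V)$. Only $|s|\le Cn$ contributes, so candidates occurring on $\Omega^c$ have expected number at most $n^Ce^{-c_2n}$.

The same formula holds without the inequalities in \eqref{eq:cand}. It shows that almost surely every zero of $(S_0,S_F)$ has $\cD\ne0$ and $S_j\ne0$ for fixed $j$, and that no candidate has a prescribed height.

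On $\Omega$, \eqref{eq:Rtilde} identifies the candidates with those critical points of $\tilde R$ on the faces at which the gradient points outward. By the Schur complement formula, their signs are those of $\det(-\nabla_F^2\tilde R)$. Under the nondegeneracy just established, Morse's theorem for a box states that the sum of these signs above level $r$ is the Euler characteristic of $\{\tilde R\ge r\}$ \cite[Corollary~9.3.5 and Section~9.4]{AT}. A box has Euler characteristic 1, so
\begin{equation}\label{eq:mass}
\E\chi(-z_0\sqrt n)=1+O(n^Ce^{-c_2n}).
\end{equation}

\subsection{Expansion of the expected count}

In \eqref{eq:area} we change measure, using $\E[\,\cdot\,]=\E_{a,\ta}[e^{-\ell}\,\cdot\,]$. On the support of the integrand, $\ell=a^2s_*+O(n^{-K})$. Also $\cD=\cD_0+O(n^{d-K})$, where $\cD_0$ is \eqref{eq:det} without $\zeta_*$. Put $y=(s-n\E_{a,\ta}V)/\sqrt n$. We claim that, uniformly in $(y,a,\ta)$,
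\begin{equation}\label{eq:llt}
n^{d/2-d_F}\,\E_{a,\ta}\Big[\cD_0\,\psi_n\Big(T^{-1}\big(s-\textstyle\sum V\big)\Big)\Big]
=\displaystyle\phi_\Sigma(y)\sum_{j<K}n^{-j/2}Q_j(y)+O(n^{-K/2}).
\end{equation}
Here $\phi_\Sigma$ is the centered normal density with covariance $\Sigma$. Each $Q_j$ is a polynomial with the parity of $j$ and with coefficients smooth in $(a,\ta)$, and $Q_0=a^{d_F}\det\cI_F$.

To see this, write $\cD_0$ as a combination of products of $m=d_F+1$ sums $\sum f_1,\dots,\sum f_m$ of bounded functions. Sort the terms of such a product by the partition $\mathcal B$ of $\{1,\dots,m\}$ that records equal sample indices. Its contribution to the Fourier transform in $y$ of the left side of \eqref{eq:llt} is
\[
\hat\psi(n^{-K-1/2}T^\top t)\sum_{\mathcal B}\frac{n!}{(n-|\mathcal B|)!\,n^m}\,
\varphi\Big(\frac t{\sqrt n}\Big)^{n-|\mathcal B|}
\prod_{B\in\mathcal B}\E_{a,\ta}\Big[e^{it\cdot(V-\E_{a,\ta}V)/\sqrt n}\prod_{l\in B}f_l\Big].
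\]
For $|t|\le\log n$, the first factor is $1+O(n^{-K})$. Taylor expansion writes the rest as $e^{-t^\top\Sigma t/2}$ times a series in $n^{-1/2}$ with polynomial coefficients and remainder $O(n^{-K/2}(1+|t|)^C)$. The parity follows because this rest is unchanged when $t$ and $n^{-1/2}$ both change sign. The leading coefficient is the product of the means, which gives $Q_0$.

By \eqref{eq:cramer}, for small $\eta$ the transform is $O(e^{-c_0|t|^2})$ on $\log n<|t|\le\eta\sqrt n$. Its integral over $|t|>\eta\sqrt n$ is $O(n^Ce^{-c_0n})$. Fourier inversion proves \eqref{eq:llt}. The same estimates, without $\cD_0$, give the following bound under $\E_{a,\ta}$:
\begin{equation}\label{eq:dens}
\text{if }|I|\ge n/3,\text{ any $m$ coordinates of }\textstyle\sum_{i\in I}V(x_i)+T\zeta\text{ have density at most }Cn^{-m/2}.
\end{equation}

Now take $U$ in \eqref{eq:area} to be the sign times the indicator of height above $r$, and insert \eqref{eq:llt}. Replace the variable $a$ by the height $r'=a\sqrt{2s_*}$. The factor $e^{-a^2s_*}$ becomes exactly $e^{-r'^2/2}$. The other variables range over a set of volume $O(n^{d+1})$. So, using \eqref{eq:dens}, all remainders so far contribute at most $Cn^{C_d-K/2}e^{-r'^2/2}\,dr'$, with $C_d$ depending only on $d$.

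Put $z=r'/\sqrt n$ and $s_*=n\omega$. Then
\[
y_*=\sqrt n\,\upsilon,\qquad\upsilon=\omega-\bar v\big(z/\sqrt{2\omega},\ta\big).
\]
If $a_0$ is small, then $\partial_\omega\upsilon\ge1/2$, and the range of $\upsilon$ over $1/4<\omega<1$ contains $[-1/8,1/8]$. Thus $\omega$ and $a$ are smooth functions of $(\upsilon,z,\ta)$. Up to the remainders, face $F$ contributes the following density in $r'$:
\[
n^{d_F/2}e^{-r'^2/2}\sum_{j<K}n^{-j/2}\int_F\int\frac{\phi_\Sigma(y)Q_j(y)}{\sqrt{2\omega}\,\partial_\omega\upsilon}\,dy\,d\ta .
\]
The inner integral is over $y_*$ and the half-lines $e_jy_j>0$, with $y_0=0$ and $y_F=0$. Expand the dependence of the integrand on $\upsilon=y_*/\sqrt n$ by Taylor's formula. Gaussian decay controls the remainders and lets us extend the range of $y_*$ to $\R$. For $K$ large enough and $|r|\le z_0\sqrt n$ we obtain
\begin{equation}\label{eq:H}
\E\chi(r)=\int_r^{z_0\sqrt n}\phi(r')\Big[\sum_{j<d+k}n^{(d-j)/2}H_j\Big(\frac{r'}{\sqrt n}\Big)+O(n^{-k/2})\Big]dr',
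\end{equation}
with $H_j\in C^\infty[-z_0,z_0]$ independent of $k$ and $K$.

At $\upsilon=0$ we have $z=a\sqrt{2\bar v}$. Hence $a=a(z,\ta)$ and $\sqrt{2\omega}\,\partial_\omega\upsilon=\partial z/\partial a$. The integral of $\phi_\Sigma$ is $(2\pi)^{-(d_F+1)/2}(\det\cI_F)^{-1/2}$ for the interior. For a face of dimension $d-1$ it is half that expression, by symmetry. The next term for the interior is odd in $y_*$ and integrates to zero. Therefore $H_0=A_\Theta$ and $H_1=\frac12\sum_{d_F=d-1}A_F$.

We now integrate by parts as in~\cite{temme}. For smooth $H$, with integrals ending at $z_0\sqrt n$,
\begin{multline*}
\int_r\phi(r')H\Big(\frac{r'}{\sqrt n}\Big)dr'=H(0)\bPhi(r)+\frac{\phi(r)}{\sqrt n}H^\flat\Big(\frac r{\sqrt n}\Big)\\
+\frac1n\int_r\phi(r')(H^\flat)'\Big(\frac{r'}{\sqrt n}\Big)dr'+O(e^{-z_0^2n/2}).
\end{multline*}
Apply this repeatedly in \eqref{eq:H}, and define $G_j=(H_j+G_{j-2}')^\flat$ with $G_{-1}=G_{-2}=0$. The total coefficient of $\bPhi(r)$ does not depend on $r$. Setting $r=-z_0\sqrt n$ and using \eqref{eq:mass} shows that it is $1+O(n^{-k/2})$. Let $\mathcal G_{n,k}(r)$ denote the sum over $j$ in \eqref{eq:lr}. For any $c<\min(z_0,\sqrt{c_2})$ we conclude that
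\begin{equation}\label{eq:Echi}
\E\chi(r)=\bPhi(r)+\phi(r)\big[\mathcal G_{n,k}(r)+O(n^{-k/2})\big],\qquad0\le r\le c\sqrt n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lr}(a)}

Given $(a,\ta)$ with $a>0$, put
\[
h(\ta')=\sum\frac{u_{\ta'}}{1+au_\ta}+\zeta(\ta'),\qquad\Delta=\sup_{\ta'}\|\nabla^2h(\ta')\| .
\]
Call a candidate of positive height \emph{good} if $\Delta\le c_1na/7$, and \emph{bad} otherwise.

On $\Omega$, a good candidate is the unique maximizer of $\tilde\ell$ on $[0,a_0]\times\Theta$. Indeed, \eqref{eq:cand} gives $h(\ta)=2a\zeta_*$ and $\nabla h(\ta)\cdot(\ta'-\ta)\le0$. The quantity $w=(a'u_{\ta'}-au_\ta)/(1+au_\ta)$ satisfies $|w|\le2/3$, so $\log(1+w)\le w-w^2/4$. With \eqref{eq:Omega},
\begin{align*}
\tilde\ell(a',\ta')-\tilde\ell(a,\ta)&\le a'h(\ta')-ah(\ta)-(a'^2-a^2)\zeta_*-c_1n\,\mathfrak d^2/7\\
&\le-\zeta_*(a'-a)^2+\tfrac12a'\Delta|\ta'-\ta|^2-c_1n\,\mathfrak d^2/7\ \le\ -c_1n\,\mathfrak d^2/14 .
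\end{align*}
There is thus at most one good candidate, and its sign is $+1$. Moreover, a maximizer of $\tilde R$ is almost surely a candidate. Let $N_b(r)$ count the bad candidates with height above $r\ge0$. Then
\begin{equation}\label{eq:compare}
|\chi(r)-1\{\sup\tilde R>r\}|\le2N_b(r)\qquad\text{on }\Omega .
\end{equation}

We bound $\E N_b(r)$ by \eqref{eq:area} and the change of measure. In the region of integration, $a>r/\sqrt{2n}$ and $e^{-\ell}\le Ce^{-r^2/2}$. By \eqref{eq:det}, a bad candidate has $|\cD|\le Cn(na+\Delta)^{d_F}\le Cn\Delta^{d_F}$. Split the sample into two halves, and let $\Delta_1,\Delta_2$ be the corresponding versions of $\Delta$. Then
\[
\Delta^{d_F}1\{\Delta>c_1na/7\}\le\sum_{l=1,2}(2\Delta_l)^{d_F}1\{\Delta_l>c_1na/14\}.
\]
The summands of $\nabla^2h$ are centered under $\E_{a,\ta}$. By \eqref{eq:conc}, each term on the right has expectation at most $Cn^{d_F/2}e^{-c_3na^2}$, with $c_3>0$ independent of $k$ and $K$.

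For each term, integrate $\psi_n$ over $s$ and over the other half of the sample. The result is at most a conditional density of $(S_0,S_F)$ at zero, which is $O(n^{-(d_F+1)/2})$ by \eqref{eq:dens}. Hence
\[
\E N_b(r)\le Ce^{-r^2/2}\sqrt n\int_{r/\sqrt{2n}}^\infty e^{-c_3na^2}\,da\le C\phi(r)e^{-c_3r^2/2}.
\]

Combine this with \eqref{eq:Echi} and \eqref{eq:compare} at the levels $r\pm n^{-K}$, and use \eqref{eq:Rtilde}. For large $K$, the shift of level changes the main terms by $O(n^{-k/2})\phi(r)$. For small $c$, independent of $k$, the contribution of $\Omega^c$ is within the same bound. This proves \eqref{eq:lr} with $\mathcal R_{n,k}=O(e^{-cr^2})$.

When $d=0$, $\chi(r)=1\{\tilde R>r\}$ on $\Omega$, so no such term is needed. When $d=1$, $\chi(r)$ counts the components of the excursion set on $\Omega$, and is at least $1\{\sup\tilde R>r\}$. The upper bound then holds without $\mathcal R_{n,k}$. \qed

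\subsection{Proof of Theorem~\ref{thm:lr}(b)}

Taylor expansion of the $G_j$ at zero writes $\mathcal G_{n,m}(r)$ in powers of $\sqrt n$ with coefficients polynomial in $r$. By part (a), it stays bounded as $n\to\infty$ for each $r\ge1$, so no positive power occurs. Thus
\[
\mathcal G_{n,m}(r)=\sum_{j<m}n^{-j/2}\pi_j(r)+O(n^{-m/2}r^{m+d}),
\]
with polynomials $\pi_j$ independent of $m$. Define
\[
D_j=\frac{\Psi_j-1\{j=0\}\bPhi}{\phi}-\pi_j,\qquad
E_{n,m}(r)=\frac{P(M_n>r)-\bPhi(r)}{\phi(r)}-\mathcal G_{n,m}(r).
\]
For $1\le r\le c\sqrt n$, part (a) and Theorem~\ref{thm:edge} give, respectively,
\begin{equation}\label{eq:two}
E_{n,m}(r)=O(e^{-cr^2}+n^{-m/2}),\qquad
E_{n,m}(r)=\sum_{j<m}n^{-j/2}D_j(r)+O(n^{-m/2}e^{r^2}).
\end{equation}

Fix $j$, put $\eta=c/(j+1)$, and take $m>j$ with $m\eta/2\ge1+c$. Let $n_1=\lceil Ce^{\eta r^2}\rceil$, with $C$ large enough that $r\le c\sqrt{n_1}$. By \eqref{eq:two}, the sum $\sum_{i<m}n^{-i/2}D_i(r)$ is $O(e^{-cr^2})$ at $n=n_1,2n_1,\dots,mn_1$. Solving this Vandermonde system gives
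\[
D_j(r)=O(n_1^{j/2}e^{-cr^2})=O(e^{-cr^2/2}).
\]

It remains to show that $E_{n,k}-\sum_{j<k}n^{-j/2}D_j=O(n^{-k/2})$. If $e^{cr^2}\ge n^k$, both terms are already of this order. Otherwise $e^{r^2}\le n^{k/c}$, and we use the second formula in \eqref{eq:two} with $m\ge k+2k/c$. Its remainder is $O(n^{-k/2})$. So are the extra terms it contains, because the $D_j$ and $G_j$ are bounded. Replacing $c$ by $c/2$ completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{AF} R.~A. Adams and J.~J.~F. Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.
\bibitem{AT} R.~J. Adler and J.~E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, On the regularity of the distribution of the maximum of one-parameter Gaussian processes, \emph{Probab. Theory Related Fields} 119 (2001) 70--98.
\bibitem{BCP} V. Bally, L. Caramellino and G. Poly, Regularization lemmas and convergence in total variation, \emph{Electron. J. Probab.} 25 (2020).
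\bibitem{berg} H. Bergstr\"om, On asymptotic expansions of probability functions, \emph{Skand. Aktuarietidskr.} 34 (1951) 1--34.
\bibitem{BG} R.~N. Bhattacharya and J.~K. Ghosh, On the validity of the formal Edgeworth expansion, \emph{Ann. Statist.} 6 (1978) 434--451.
\bibitem{CWTG} N. Chamandy, K.~J. Worsley, J. Taylor and F. Gosselin, Tilted Euler characteristic densities for Central Limit random fields, with application to ``bubbles'', \emph{Ann. Statist.} 36 (2008) 2471--2507.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, \emph{Ann. Statist.} 42 (2014) 1564--1597.
\bibitem{davies} R.~B. Davies, Hypothesis testing when a nuisance parameter is present only under the alternative, \emph{Biometrika} 64 (1977) 247--254.
\bibitem{DLS} Yu.~A. Davydov, M.~A. Lifshits and N.~V. Smorodina, \emph{Local Properties of Distributions of Stochastic Functionals}, American Mathematical Society, 1998.
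\bibitem{ekvall} K.~O. Ekvall, O. H\"ossjer, M. Bottai and J.~M.~P. Albin, Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters, arXiv:2605.08471.
\bibitem{GS} L. Gass and M. Stecconi, The number of critical points of a Gaussian field: finiteness of moments, \emph{Probab. Theory Related Fields} 190 (2024).
\bibitem{gotze} F. G\"otze, On Edgeworth expansions in Banach spaces, \emph{Ann. Probab.} 9 (1981) 852--859.
\bibitem{GV} E. Gross and O. Vitells, Trial factors for the look elsewhere effect in high energy physics, \emph{Eur. Phys. J. C} 70 (2010) 525--530.
\bibitem{grosso} G. Grosso, S. Rodr\'iguez-Ben\'itez and L. Lyons, The look-elsewhere effect in searches for new physics: from classical methods to machine learning, arXiv:2611.34888.
\bibitem{KM} S. Kuriki and T. Matsubara, Asymptotic expansion of the expected Minkowski functional for isotropic central limit random fields, arXiv:2011.04953.
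\bibitem{LS} X. Liu and Y. Shao, Asymptotics for likelihood ratio tests under loss of identifiability, \emph{Ann. Statist.} 31 (2003) 807--832.
\bibitem{mykland} P.~A. Mykland, Bartlett identities and large deviations in likelihood theory, \emph{Ann. Statist.} 27 (1999) 1105--1117.
\bibitem{NSY} Y. Nardi, D.~O. Siegmund and B. Yakir, The distribution of maxima of approximately Gaussian random fields, \emph{Ann. Statist.} 36 (2008) 1375--1403.
\bibitem{PL} R.~S. Pilla and C. Loader, Inference in perturbation models, finite mixtures and scan statistics: the volume-of-tube formula, arXiv:math/0511503.
\bibitem{RS} D. Rabinowitz and D. Siegmund, The approximate distribution of the maximum of a smoothed Poisson random field, \emph{Statist. Sinica} 7 (1997) 167--180.
\bibitem{skov} I.~M. Skovgaard, On the density of minimum contrast estimators, \emph{Ann. Statist.} 18 (1990) 779--789.
\bibitem{TTA} J. Taylor, A. Takemura and R.~J. Adler, Validity of the expected Euler characteristic heuristic, \emph{Ann. Probab.} 33 (2005) 1362--1396.
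\bibitem{temme} N.~M. Temme, The uniform asymptotic expansion of a class of integrals related to cumulative distribution functions, \emph{SIAM J. Math. Anal.} 13 (1982) 239--253.
\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{VG} O. Vitells and E. Gross, Estimating the significance of a signal in a multi-dimensional search, \emph{Astropart. Phys.} 35 (2011) 230--234.
\bibitem{VT} I. Volobouev and A.~A. Trindade, Improved inference for the signal significance, arXiv:1609.00752.
\bibitem{wood} M. Woodroofe, Large deviations of likelihood ratio statistics with applications to sequential testing, \emph{Ann. Statist.} 6 (1978) 72--84.
\end{thebibliography}

\end{document}
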